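# The Critical Corrector Weight: A Phase Transition in Corrected Adams–Bashforth Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrected Adams–Bashforth (CAB) sampler adds a multiple $\gamma$ of an extrapolation defect to each Adams–Bashforth step. The weight used in most of its experiments is far above the one that maximizes the order of accuracy. We ask what this weight does to sample diversity in high dimension. For data whose contrast $|X|^2/d$ varies between samples, with exact scores and a geometric noise grid of ratio $q$, we prove a sharp transition at
$$\gamma^*(q)=\frac{2+2q+q^2}{2q(1+q)(1+q+q^2)}.$$
Below this weight, samples are driven to the lowest contrast in the data. Above it, they are driven to the highest. At $\gamma^*$ the whole range survives. The threshold is the same for a broad class of non-Gaussian mixtures. For Gaussian scale mixtures we also prove an unbounded separation. The $k$-step Adams–Bashforth sampler, $k\le3$, needs $\Omega((\log d)^{1+1/k})$ evaluations to improve on a single isotropic Gaussian, on every grid with nonincreasing steps. With critical weights, CAB reaches any fixed per-coordinate Wasserstein accuracy with a number of evaluations that does not grow with $d$.

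## 1 Introduction

Flow and diffusion models generate samples by integrating an ODE, at a cost measured by the number of function evaluations (NFEs). Roy and Nair [1] integrate this ODE in noise-to-signal coordinates with an Adams–Bashforth (AB) predictor and a correction of weight $\gamma$. They observe that uncorrected AB samplers oversmooth, and they obtain large gains with $\gamma=0.9$.

Classical order does not explain this choice. On equal steps, the two-step version of CAB has order three at $\gamma=5/12$ and order two at every other constant weight. It is natural to ask whether some other property distinguishes a larger weight.

We find one by following the contrast of a sample. The contrast is chosen at noise levels of order $d^{1/4}$. The sampler must then carry it through about $\frac14\log_2d$ halvings of the noise. The score does not repair errors made along the way, because every contrast in the range of the data is plausible. A small bias per step therefore accumulates until the contrast reaches an end of that range.

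**Contribution:** We reduce the evolution of the contrast to a scalar recursion (Lemma 3.1) and identify the unique weight that removes its bias. We prove the resulting phase transition for every grid ratio and for a range of weights containing the interval $(0,1.5)$ used in [1] (Theorem 3.2). We then show that critical weights give a dimension-free NFE count on a family where the Euler, AB2 and AB3 baselines do not have one (Theorem 3.3).

## 2 Background and Related Work

Let $X\in\mathbb R^d$ be a data sample and let $Z$ be an independent standard Gaussian vector. In terms of the noise-to-signal ratio $\rho$, the sampling ODE is [1–4]
$$\frac{dy}{d\rho}=\epsilon(y,\rho)=\frac{y-D(y,\rho)}{\rho},\qquad D(y,\rho)=\mathbb E[X\mid X+\rho Z=y].\tag{1}$$
We use the exact field throughout. A *posterior given $y$* at level $\rho$ always means conditioning on $X+\rho Z=y$.

Take a decreasing grid $(\rho_n)$ with steps $\ell_n=\rho_n-\rho_{n+1}$ and ratios $r_n=\ell_n/\ell_{n-1}$. The sampler starts at the largest level $\rho$ from $\rho z$, where $z\sim\mathcal N(0,I_d)$. With $\epsilon_n=\epsilon(y_n,\rho_n)$, the CAB update is
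$$y_{n+1}=y_n-\ell_n\sum_{j=0}^2c_{n,j}\,\epsilon_{n-j},\tag{2}$$
$$c_{n,0}=1+\tfrac{r_n}2+\gamma_n,\qquad c_{n,1}=-\tfrac{r_n}2-(1+r_{n-1})\gamma_n,\qquad c_{n,2}=r_{n-1}\gamma_n.$$
The first step is an Euler (DDIM) step, and the second has weight zero. The choice $\gamma_n=0$ gives AB2, and
$$\gamma_n^{\rm AB}=\frac{r_{n-1}r_n(2r_n+3)}{6(1+r_{n-1})}\tag{3}$$
gives AB3. Thus (2) is the scheme CAB-2 of [1], and their CAB-3 is (2) with the weight shifted by $\gamma_n^{\rm AB}$.

**Data model:** Given a latent variable $\theta$, the coordinates of $X$ are i.i.d. with mean zero, variance $V=V(\theta)$, and $\mathbb E[e^{|X_1|}\mid\theta]\le C$. The model does not depend on $d$. The law $\nu$ of $V$ is supported on $[a,b]$, with $0<a<b$, and has a density there bounded between two positive constants. The contrast $|X|^2/d$ tends to $V$. If the coordinates are conditionally Gaussian, $X$ is a *Gaussian scale mixture*, a classical model in natural image statistics [5].

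**High-dimensional sampling:** Biroli et al. [6] introduced the speciation time at which a trajectory commits to a class. Achilli et al. [7] found the scale $\rho\asymp d^{1/4}$ for classes with equal means, and gave a radial reduction for two centered Gaussians. Their analysis is in continuous time. Aranguri et al. [8] obtained dimension-free step counts by changing the schedule, for mixtures whose components differ in their means. Theorem 3.3 shows that for a continuously varying contrast, no grid with nonincreasing steps achieves this for Euler, AB2 or AB3.

**Fast solvers:** Becker et al. [9] give minimax-optimal samplers for a single Gaussian. Hurault et al. [10] compute leading discretization errors for Gaussians and for small scale-mixture perturbations of them. General high-accuracy guarantees [11, 12] grow with the radius or dimension of the data. The query lower bound of Xun and Price [13] concerns inexact scores. To our knowledge, no earlier work identifies a critical corrector weight or proves the separation below.

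Our proofs use three classical ideas: fitting a multistep formula to a nonpolynomial function [14], Popov's frequency-domain method [15], and averaging of nonexpansive maps in the manner of Krasnosel'skii and Mann [16].

## 3 The Critical Corrector Weight

We first isolate the contrast from the other degrees of freedom, and then determine how it depends on $\gamma$.

### 3.1 Reduction to a one-dimensional sampler

Put $\mathbf x_n=2\rho_n(y_n-\rho_nz)$ and $\mathbf v_n=\rho_nD(y_n,\rho_n)$. Then $z-\epsilon_n=(2\mathbf v_n-\mathbf x_n)/(2\rho_n^2)$. Since $\sum_jc_{n,j}=1$, update (2) is equivalent to
$$\mathbf x_{n+1}=\frac{\rho_{n+1}}{\rho_n}\mathbf x_n+\rho_{n+1}\ell_n\sum_j\frac{c_{n,j}}{\rho_{n-j}^2}\,(2\mathbf v_{n-j}-\mathbf x_{n-j}).\tag{4}$$
Let $v_n$ be the posterior mean of $V$ given $y_n$. Let $x_n$ be the scalar solution of (4) with input $v_n$, started at zero. On a geometric grid $\rho_{n+1}=q\rho_n$ with constant weight $\gamma$, we have $c_{n,j}=c_j$ after the starting steps, and
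$$x_{n+1}=qx_n+\sum_j\beta_j(2v_{n-j}-x_{n-j}),\qquad\beta_j=(1-q)q^{2j+1}c_j.\tag{5}$$

Let $\pi_{s,w}$ be the law of $V$ given $V+sZ_1=w$, and let $m_s(w)$ be its mean. Write $\Pi$ for projection onto $[a,b]$, and set
$$\xi=\frac{|z|^2-d}{\sqrt{2d}},\qquad s_n=\rho_n^2\sqrt{2/d}.$$
The notation $\tilde O$ hides powers of $\log d$.

**Lemma 3.1 (Scalar form of the contrast dynamics).** *Fix $q\in(0,1)$, $0\le\gamma\le1/q+1/2$ and $\delta>0$. There are events $\mathcal E_d$, of probability tending to one, on which the following hold for all $n$ with $\rho_n\ge d^\delta$:*

1. *$|x_n|\le C$ and $\|\mathbf x_n-x_nz\|_\infty=\tilde O(1/\rho_n)$.*
2. *The posterior of $V$ given $y_n$ is within $C\rho_n^{-1/4}$ of $\pi_{s_n,\,x_n+s_n\xi}$ in the Wasserstein distance $W_1$.*

The proof is in Appendix A.2. The lemma says that the contrast is generated by a one-dimensional diffusion model with data law $\nu$, noise level $s_n$ and seed $\xi$. Once $s_n\ll1$, its denoiser is essentially $v_n=\Pi(x_n)$.

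### 3.2 Phase transition and complexity

A constant state $x_n=v_n\in[a,b]$ is preserved by (4) exactly when
$$Q_n(\rho^{-2})=\frac1{\rho_{n+1}}-\frac1{\rho_n},\qquad\text{where }\ Q_n(g)=\ell_n\sum_jc_{n,j}\,g(\rho_{n-j}).\tag{6}$$
The left side is affine in $\gamma_n$, with positive slope because $\rho^{-2}$ is strictly convex. For $\rho_{n+1}>0$, equation (6) therefore has a unique solution $\gamma_n^*$, which we call the *critical weight*. On a geometric grid it equals the number $\gamma^*(q)$ in the abstract, since
$$\Lambda:=\frac{\sum_j\beta_j}{1-q}=q+\tfrac12q^2(1-q^2)+\gamma\,q(1-q^2)(1-q^3)=1+(\gamma-\gamma^*)\,q(1-q^2)(1-q^3).\tag{7}$$

Our first theorem lets the sampler finish exactly, so that all of its error comes from the high-noise steps.

**Theorem 3.2 (Phase transition).** *Fix $q\in(0,1)$, $0\le\gamma\le1/q+1/2$ and $\delta\in(0,1/4)$. Run CAB on the grid*
$$\rho_n=(d/2)^{1/4}q^n,\qquad -n_0\le n\le n_1,$$
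*where $n_0,n_1\to\infty$ with $d$ and $\rho_{n_1}\ge d^\delta$. Draw $\hat X$ from the posterior of $X$ given $y_{n_1}$. As $d\to\infty$:*

1. *If $\gamma<\gamma^*(q)$, then $|\hat X|^2/d\to a$ in probability.*
2. *If $\gamma>\gamma^*(q)$, then $|\hat X|^2/d\to b$ in probability.*
3. *If $\gamma=\gamma^*(q)$, then $|\hat X|^2/d$ converges in distribution to a law $\nu_q$ whose support is all of $[a,b]$. Moreover, $\nu_q\to\nu$ weakly as $q\to1$.*

*The first conclusion also holds for the AB sampler of any fixed order, provided $q$ is close enough to $1$.*

The next theorem concerns complete samplers, run down to $\rho=0$. Define the per-coordinate error
$$\mathcal W=d^{-1/2}\,W_2(\text{law of the output},\ \text{law of }X).$$
We say that a sampler *collapses* if $\liminf_{d\to\infty}\mathcal W^2\ge\operatorname{Var}\sqrt V$. For a Gaussian scale mixture, this is the limiting squared error of the best single isotropic Gaussian.

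> **Algorithm 1: Critical CAB**
>
> **Require:** integers $n_0$, $L\ge2$ and $L'$, and a level $\bar\rho>0$. Set $q=1-1/L$.
> 1. Run CAB with weight $\gamma^*(q)$ on $\rho_n=(d/2)^{1/4}q^n$, $-n_0\le n\le n_0$.
> 2. Continue with $L$ equal steps down to $\bar\rho$, using the weights $\gamma_n^*$.
> 3. Continue with $L'$ equal steps down to $0$, using weight zero.

**Theorem 3.3 (Separation from Adams–Bashforth).** *Let $X$ be a Gaussian scale mixture.*

1. *Fix $q$, an integer $n_1$, and a weight $\gamma\in[0,1/q+1/2]$ other than $\gamma^*(q)$. CAB on the grid $q^{-n_0},\dots,q^{n_1},0$ collapses, at whatever rate $n_0\to\infty$.*
2. *Consider Euler $(k=1)$, AB2 $(k=2)$, or CAB with any weights $0\le\gamma_n\le\gamma_n^{\rm AB}$, including AB3 $(k=3)$. Let the grid $\rho_0>\dots>\rho_N=0$ depend arbitrarily on $d$ and $\nu$, subject to having nonincreasing steps. If $N=o((\log d)^{1+1/k})$, the sampler collapses.*
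3. *Let $N_d\to\infty$, however slowly. With suitable parameters and for large $d$, Algorithm 1 has nonincreasing steps and uses at most $N_d$ evaluations, and $\mathcal W\to0$.*

Part 3 implies that each fixed accuracy is attained in all large dimensions with a bounded number of NFEs. Part 2 shows that weights between the AB2 and AB3 values cannot do this on such grids. The proofs are in Appendices A.3 and A.4. Table 1 compares the results with the closest earlier work.

**Table 1: Comparison with earlier analyses.**

| Work | Setting | Conclusion |
|---|---|---|
| Roy and Nair [1] | Fixed Lipschitz field | Classical order two or three |
| Achilli et al. [7] | Classes with equal means, continuous time | Commitment at $\rho\asymp d^{1/4}$ |
| Aranguri et al. [8] | Classes with different means | A schedule gives dimension-free NFEs |
| This paper | Continuously varying contrast | AB1–AB3 need growing NFEs; critical CAB does not |

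**Implementation details.** The critical weights depend only on the grid and need no extra evaluations. Each is found from the linear equation (6). In the CAB-3 convention of [1], one uses $\gamma_n^*-\gamma_n^{\rm AB}$.

## 4 Numerical Values

Table 2 evaluates (3) and (7). We report no experiments with trained networks.

**Table 2: Weights and gains on geometric grids.** Contrast is preserved when $\Lambda=1$.

| $q$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| AB3 weight $\gamma^{\rm AB}$ | 0.11 | 0.16 | 0.21 | 0.27 | 0.34 | 5/12 |
| Critical weight $\gamma^*$ | 1.24 | 0.95 | 0.75 | 0.60 | 0.50 | 5/12 |
| $\Lambda$ for AB2 | 0.59 | 0.72 | 0.82 | 0.92 | 0.98 | 1 |
| $\Lambda$ for AB3 | 0.63 | 0.76 | 0.87 | 0.95 | 0.99 | 1 |

The two weights agree in the small-step limit but differ greatly on coarse grids. The value $\gamma=0.9$ is critical at $q\approx0.62$. This agreement in size with [1] is only suggestive, since their grids are not geometric and they use $\gamma=0.2$ for one model.

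## 5 Conclusion

In high dimension, the corrector weight decides whether CAB keeps the variation in contrast present in the data. On geometric grids, exactly one weight in the range we study keeps it. This is the weight that integrates $\rho^{-2}$ exactly, and it exceeds the weight of highest classical order. On Gaussian scale mixtures, it removes a dependence on dimension that Euler, AB2 and AB3 retain on every grid with nonincreasing steps.

## A Proofs

Constants $c,C>0$ do not depend on $d$ or $n$. Since $\xi$ is asymptotically standard normal, it suffices to prove convergence in probability along arbitrary sequences $z\in\mathcal E_d$ for which $\xi$ converges.

### A.1 Auxiliary results

We use the following *concentration fact*. Suppose a probability density on an interval is within constant factors of a multiple of $e^{-U}$, where $U''\ge s^{-2}$. Then the mean distance from the minimizer $p$ of $U$ on that interval is at most $Cs$. Indeed, on each side of $p$, the function $e^{-U(v)}$ is $e^{-(v-p)^2/2s^2}$ times a nonincreasing function of $|v-p|$. In particular,
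$$\int|v-\Pi(w)|\,\pi_{s,w}(dv)\le Cs.\tag{8}$$

Define
$$A(\zeta)=1-q\zeta,\qquad B(\zeta)=\sum_j\beta_j\zeta^j,\qquad P_\pm=A\pm\zeta B,\qquad K=\frac{2\zeta B}{P_+}.$$
We identify a power series with its sequence of coefficients. Then $K$ is the transfer function from $v$ to $x$ in (5), and $M:=K(1)=2\Lambda/(1+\Lambda)$.

**Lemma A.1.** *For $0<q<1$ and $0\le\gamma\le1/q+1/2$, the polynomial $P_+$ has no zeros in $|\zeta|\le1$, and*
$$\operatorname{Re}\frac{1-K(\zeta)}{1-\zeta}\ge c>0\qquad(|\zeta|=1,\ \zeta\ne1).$$

*Proof.* Put $\zeta=e^{i\omega}$ and $t=\cos\omega$. The real part equals $G/|P_+|^2$, where $G=\operatorname{Re}[P_-\overline{P_+}/(1-\zeta)]$. Using $(1-\zeta)^{-1}=\frac12+\frac i2\cot\frac\omega2$, we obtain
$$G=\tfrac12(|A|^2-|B|^2)+(1+t)J,\qquad J=\sum_j\beta_j\frac{\sin(j+1)\omega-q\sin j\omega}{\sin\omega}.\tag{9}$$
We have $|A|^2=(1-q)^2+2q(1-t)$. Since $\beta_0,\beta_2\ge0\ge\beta_1$,
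$$|B|^2\le(1-q)^2\Lambda^2+2|\beta_1|(\beta_0+\beta_2)(1-t).$$
With $\mu=\frac14(1-q)^2(\Lambda^2-1)$, it follows that
$$G\ge(1-t)\big[q-|\beta_1|(\beta_0+\beta_2)-\mu\big]+(1+t)\,[J-\mu].$$
We show that both brackets are bounded below by positive constants.

First,
$$\frac1q-\gamma^*=\frac{2+3q+2q^2}{2(1+q)(1+q+q^2)}\in(0,1),$$
so $\gamma-\gamma^*\le3/2$. By (7), $0<\Lambda\le1+\frac32q(1-q^2)$, and hence $\mu\le\frac34q(1-q)(1-q^2)$.

Next, $q\gamma\le1+q/2$ gives
$$|\beta_1|\le q^2(1-q)(1+\tfrac32q+q^2),$$
$$\beta_0+\beta_2\le(1-q)(1+\tfrac32q+\tfrac12q^2+q^5+\tfrac12q^6)\le1+\tfrac12q(1-q)\le\tfrac98.$$
Therefore
$$|\beta_1|(\beta_0+\beta_2)+\mu\le q(1-q)\big(\tfrac34+\tfrac98q+\tfrac{15}{16}q^2+\tfrac98q^3\big)\le q(1-q^4)<q.$$

For the second bracket, put $w=q(2t-q)\le1$. Then
$$\frac J{q(1-q)}=1+\tfrac q2(1-qw)+\gamma\big[(1-qw)(1-q^2w)-q^5(1-w)\big].$$
The coefficient of $\gamma$ is at least $q^3(1-w)^2-q^5(1-w)\ge-q^7/4$. Thus $J\ge q(1-q)(1-\frac38q^6)>\mu$.

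This proves $G\ge c$. Together with $P_+(1)=(1-q)(1+\Lambda)>0$, it shows that $P_+$ never vanishes on the unit circle. The parameter region is connected, and $P_+\to1$ when $\gamma=0$ and $q\to0$. So $P_+$ has no zeros inside the circle either. ∎

In particular, (5) is stable: $|x_{n+1}|\le C\max_{m\le n}|v_m|$ for every input, including the effect of the starting steps.

**Lemma A.2.** *Under the same assumptions, every bounded solution $(x_n)_{n\in\mathbb Z}$ of (5) with $v_n=\Pi(x_n)$ is constant, and $x_n=Mv_n$. If $\Lambda<1$, then $v_n=a$. If $\Lambda>1$, then $v_n=b$.*

*Proof.* By stability, $x=K*v$. Write $K=M-(1-\zeta)T$ and $U=T-(M-1)/2$. The coefficients of $U$ decay exponentially, and $\operatorname{Re}U\ge c$ on the unit circle by Lemma A.1.

Let $\Delta_n=v_n-v_{n-1}$, so that $x=Mv-T*\Delta$. Since $v_n$ is the projection of $x_n$ and $v_{n-1}\in[a,b]$,
$$0\le(x_n-v_n)\Delta_n=\tfrac{M-1}2(v_n^2-v_{n-1}^2)-\Delta_n(U*\Delta)_n.$$
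Sum over $m\le n\le m'$. Deleting the entries with index below $m$ from the convolution changes the sum by at most $C\sup_{n<m}|\Delta_n|$. Parseval's identity then gives
$$c\sum_{n=m}^{m'}\Delta_n^2\le\tfrac{M-1}2(v_{m'}^2-v_{m-1}^2)+C\sup_{n<m}|\Delta_n|.\tag{10}$$
Hence $\Delta$ is square summable, and $x_n-Mv_n\to0$ as $n\to\pm\infty$.

Every limit point of $(v_n)$ therefore solves $v=\Pi(Mv)$. Since $a>0$, the only solution is $a$ when $M<1$, and $b$ when $M>1$. In these cases, and also when $M=1$, the right side of (10) tends to zero as $m\to-\infty$ and $m'\to\infty$. Thus $\Delta=0$. ∎

### A.2 Proof of Lemma 3.1

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. Let $\mathcal E_d$ be the event that $\|z\|_\infty\le\log d$ and $|\sum_i\mathrm{He}_k(z_i)|\le\sqrt d\log d$ for $k=2,3,4$. Its probability tends to one by a union bound and Chebyshev's inequality.

**Step 1: one coordinate.** Let $\kappa=1/\rho\le d^{-\delta}$, and suppose a coordinate of $y$ equals $\rho t$ with $|t|\le2\log d$. Up to a factor independent of $\theta$, its likelihood is
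$$\mathsf L=\mathbb E\big[e^{\kappa X_1t-\kappa^2X_1^2/2}\mid\theta\big].$$
By the exponential moment bound, each derivative in $\kappa$ is $\tilde O(1)$, uniformly in $\theta$. With $\mu_k=\mathbb E[X_1^k\mid\theta]$, Taylor's theorem gives
$$\log\mathsf L=\tfrac{\kappa^2V}2\mathrm{He}_2(t)+\tfrac{\kappa^3\mu_3}6\mathrm{He}_3(t)+\kappa^4\Big(\tfrac{\mu_4}{24}\mathrm{He}_4(t)-\tfrac{V^2}8\mathrm{He}_2(t)^2\Big)+\tilde O(\kappa^5).\tag{11}$$
Similarly, given $\theta$, the posterior of this coordinate has mean $\kappa Vt+\tilde O(\kappa^2)$, second moment $V+\tilde O(\kappa)$, and bounded fourth moment.

**Step 2: the trajectory.** Stability and $v_n\in[a,b]$ give $|x_n|\le C$. Suppose $\|\kappa_my_m\|_\infty\le2\log d$ for all $m\le n$. Step 1 gives $\mathbf v_m=v_m\kappa_my_m+\tilde O(\kappa_m)$ coordinatewise. By stability, $\|\mathbf x_{n+1}\|_\infty\le C\log d$. Since $\kappa y=z+\kappa^2\mathbf x/2$, the supposition extends to $n+1$.

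By induction, $\mathbf v_n=v_nz+\tilde O(\kappa_n)$. Linearity, stability and the monotonicity of $\kappa_n$ then give $\mathbf x_n=x_nz+\tilde O(\kappa_n)$.

**Step 3: the likelihood.** Drop the index $n$. The normalized coordinates are $t_i=(1+\kappa^2x/2)z_i+\tilde O(\kappa^3)$. Hence $\sum_i\mathrm{He}_k(t_i)=\tilde O(\sqrt d+d\kappa^2)$ for $k=2,3,4$, and more precisely
$$\sum_i\mathrm{He}_2(t_i)=\sqrt{2d}\,\xi+d\kappa^2x+\tilde O(\sqrt d\,\kappa^2+d\kappa^3).$$
Sum (11), using $\mathrm{He}_2^2=\mathrm{He}_4+4\mathrm{He}_2+2$ and $s^{-2}=d\kappa^4/2$. Up to a term independent of $\theta$, the log-likelihood is
$$-\frac{(V-w)^2}{2s^2}+\tilde O(\kappa)(s^{-1}+s^{-2}),\qquad w=x+s\xi.$$
If $s\ge\kappa^{1/3}$, the error term is $\tilde O(\kappa^{1/3})$, which proves the claim.

If $s<\kappa^{1/3}$, then $w$ is bounded. With $p=\Pi(w)$, every $v\in[a,b]$ satisfies
$$(v-p)^2\le(v-w)^2-(p-w)^2\le C|v-p|.$$
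Compare the sets $\{|v-p|>\kappa^{1/4}\}$ and $\{|v-p|\le s^2\}$. The first has posterior probability at most $Cs^{-2}e^{-\kappa^{1/2}/4s^2}\le Cs$, because $\kappa^{1/2}\ge s^{3/2}$. So the posterior is within $C\kappa^{1/4}$ of the point mass at $p$. By (8), so is $\pi_{s,w}$. ∎

### A.3 Proof of Theorem 3.2

Here $s_n=q^{2n}$. Lemma 3.1 and (8) give
$$|v_n-\Pi(x_n)|\le C(1+|\xi|)s_n+C\rho_n^{-1/4}.\tag{12}$$
They also show that the posterior of $V$ at step $n_1$ concentrates at $\Pi(x_{n_1})$. Given $\theta$ and $y_{n_1}$, the coordinates of $\hat X$ are independent, with the moments found in Step 1 above. Thus $|\hat X|^2/d-\Pi(x_{n_1})\to0$ in probability.

**Noncritical weights.** Continue the sampler down to level $d^{\delta/2}$. By (12), every pointwise limit of $(x_{n_1+n})_n$ is a two-sided solution as in Lemma A.2. Parts 1 and 2 follow from that lemma and (7).

**Adams–Bashforth of order $k$.** The argument so far uses the coefficients only through $\sum_jc_{n,j}=1$, the value of $\Lambda$, and the conclusions of Lemma A.1. Let $h=1-q$ be small. Then $\beta_j=h(c_j^0+O(h))$, where $\sum_jc_j^0=1$. Also $0<\Lambda<1$, by (16) below. On the unit circle,
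$$|A|^2-|B|^2\ge h^2(1-\Lambda^2)+(2-O(h))(1-t)>0.$$
By Rouché's theorem, $P_+$ has no zeros in the closed disc. Moreover $J\ge h(1-O(h)-O(1-t))$, so $G>0$ for all $t\in[-1,1]$ by (9). The first conclusion follows as before.

It remains to treat $\gamma=\gamma^*$, for which $\Lambda=M=1$.

**Step 1: an averaging inequality.** Write $\zeta B/A=\sum_{j\ge1}H_j\zeta^j$. The ratio $H_j/((1-q)q^j)$ equals $c_0$ for $j=1$, equals $c_0+qc_1\ge1-q\gamma^*>0$ for $j=2$, and equals $c_0+qc_1+q^2c_2\ge1$ for $j\ge3$. Thus $H_j>0$, and $\sum_jH_j=\Lambda=1$.

Set $\bar H_j=\sum_{i\ge j}H_i$ and $\lambda=\sup_jH_j/\bar H_j\le1$. Uniformly for $q\ge1/2$,
$$q^{j+2}\le\bar H_j\le Cq^j,\qquad\lambda\le C(1-q).$$

Put $\phi_n=2v_n-x_n$. A bounded two-sided solution of (5) satisfies $x=H*\phi$. For $p\in[a,b]$, define
$$\mathcal L_n=\sum_{j\ge1}\bar H_j|\phi_{n-j}-p|,\qquad e_n=\big(|\phi_n-p|-|x_n-p|\big)_+.$$
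Then $\mathcal L_{n+1}-\mathcal L_n=|\phi_n-p|-\sum_jH_j|\phi_{n-j}-p|\le e_n$, and $|x_n-p|\le\lambda\mathcal L_n$. Consequently
$$|x_m-p|\le\lambda\Big(\mathcal L_n+\sum_{n\le i<m}e_i\Big)\qquad(m\ge n).\tag{13}$$
The map $2\Pi-\mathrm{id}$ is 1-Lipschitz and fixes $p$, so $e_n\le2|v_n-\Pi(x_n)|$.

For the sampler itself, extend $\phi$ by zero before the start. Then $x_n-(H*\phi)_n=O(q^{n+n_0})$, and (13) holds with an additional error of this order.

**Step 2: the limit $d\to\infty$.** For $\xi\in\mathbb R$, consider the system
$$x=K*v,\qquad v_n=m_{s_n}(x_n+s_n\xi),\qquad n\in\mathbb Z.\tag{14}$$
The derivative $m_s'$ is the variance of $\pi_{s,w}$ divided by $s^2$, so $0\le m_s'\le(b-a)^2/s^2$. Hence (14) is a contraction in the supremum norm on a far left half-line. Since $K(0)=0$, it has a unique solution on $\mathbb Z$, bounded uniformly in $\xi$. By compactness and uniqueness, this solution is pointwise continuous in $\xi$ and is the pointwise limit of the sampler. By (8), it satisfies $e_n\le C(1+|\xi|)s_n$.

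By Lemma A.2, some sequence of its shifts toward $+\infty$ converges to a constant $p\in[a,b]$. For this $p$ we have $\liminf_{n\to\infty}\mathcal L_n=0$. Inequality (13) then shows that $x_n\to p$, and so $\mathcal L_n\to0$. Write $p=\mathcal T_q(\xi)$.

Now apply (13) with this $p$ and a large fixed $n$. Applied to the solutions for nearby seeds, it shows that $\mathcal T_q$ is continuous. Applied to the sampler, for which (12) gives
$$\sum_{n\le i<n_1}e_i\le C(1+|\xi|)s_n+C\rho_{n_1}^{-1/4},$$
it shows that $x_{n_1}-\mathcal T_q(\xi)\to0$. Thus $\nu_q$ is the image of $\mathcal N(0,1)$ under $\mathcal T_q$.

**Step 3: full support.** As $\xi\to+\infty$, each $v_n$ in (14) tends to $b$. So does each $x_n$, because $K(1)=1$. For $\xi\ge0$, the map $x\mapsto2\Pi(x+s\xi)-x$ is 1-Lipschitz and fixes $b$. With $p=b$, inequality (8) therefore gives $e_n\le Cs_n$ uniformly in $\xi\ge0$.

By (13), $\mathcal T_q(\xi)\to b$ as $\xi\to+\infty$. Likewise $\mathcal T_q(\xi)\to a$ as $\xi\to-\infty$. Continuity gives full support.

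**Step 4: the limit $q\to1$.** Fix $\xi$. In this step, constants may depend on $\xi$ but not on $q\ge1/2$.

First take $p=\mathbb EV$. For $s\ge b-a$, the map $x\mapsto2m_s(x+s\xi)-x$ is 1-Lipschitz, and $|m_s(p+s\xi)-p|\le C/s$. Hence $e_n\le C\min(s_n,1/s_n)$. Also $v_n,x_n\to p$ as $n\to-\infty$. Letting $n\to-\infty$ in (13) gives $|x_m|\le C$.

By (5), $x_{n+1}-x_n=O(1-q)$. View $x_n$ as a function of $\log s_n$, whose increments are $2\log q$. By the Arzelà–Ascoli theorem, every sequence $q\to1$ has a subsequence along which these functions converge locally uniformly. By (5) again, the limit is a bounded solution of
$$s\,x'(s)=x(s)-m_s(x(s)+s\xi).$$
Then $w=x+s\xi$ satisfies $w'=(w-m_s(w))/s$. Differentiation shows that $\mathbb P(V+sZ_1\le w(s))$ is constant. Letting $s\to\infty$ identifies the constant as $\Phi(\xi)$, where $\Phi$ is the normal distribution function.

Now let $p$ be the $\Phi(\xi)$-quantile of $\nu$. As $s\to0$, both $x(s)$ and $\phi(s)=2m_s(w(s))-x(s)$ tend to $p$. Apply (13) with this $p$ and with $s_n\to s$. Along the subsequence,
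$$\limsup|\mathcal T_q(\xi)-p|\le C\int_0^\infty e^{-t}\,|\phi(se^{2t})-p|\,dt+Cs.$$
The right side tends to zero with $s$. Hence $\mathcal T_q(\xi)\to p$ for every $\xi$, and $\nu_q\to\nu$. ∎

### A.4 Proof of Theorem 3.3

For a Gaussian scale mixture, every iterate is a multiple of $z$. Write $y=Rz$, $R=\rho+u$ and $\chi=|z|^2/d$. Put $\tau=1/(\rho^2+V)$ and $\tau_a=1/(\rho^2+a)$. The posterior of $\tau$ is its prior tilted by $\tau^{d/2}e^{-d\chi R^2\tau/2}$. If $\hat\tau$ is its mean, then
$$z-\epsilon=fz,\qquad f=1-\rho R\hat\tau,\qquad|f|\le b/\rho^2+|u|/\rho.$$

Define
$$f_\infty(u,\rho)=1-\frac{\rho R}{\rho^2+\Pi(R^2-\rho^2)}.$$
This function is $\rho\tau_a$-Lipschitz in $u$. The log-likelihood has second derivative at most $-d/(2\tau_a^2)$ in $\tau$, and the prior density of $\tau$ is within constant factors of a uniform density. The maximizer is the projection of $1/(\chi R^2)$ onto the range of $\tau$. For bounded $\xi$ we have $\chi=1+O(d^{-1/2})$, so the concentration fact gives
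$$|f-f_\infty|\le C\rho|R|\,\tau_a/\sqrt d.\tag{15}$$

In this section we define $x_n$ and $v_n$ by $\mathbf x_n=x_nz$ and $\mathbf v_n=v_nz$. Thus $x_n=2\rho_nu_n$ and $v_n=x_n/2+\rho_n^2f_n$. In the range of Lemma 3.1, they differ from the earlier quantities by $\tilde O(1/\rho_n)$.

For every $z$ we have $|v_n|\le b(1+|x_n|/2\rho_n^2)$. By stability, $x_n$ is therefore bounded, uniformly in $z$ and $d$, on a geometric grid down to any fixed level.

#### Part 1

Take any pointwise limit as $d\to\infty$. By (15), it satisfies (5) with
$$v_n=\frac{(\rho_n^2+x_n/2)\,\Pi_n}{\rho_n^2+\Pi_n},\qquad\Pi_n=\Pi\Big(x_n+\frac{x_n^2}{4\rho_n^2}\Big).$$
Thus $v_n=\Pi(x_n)+O(\rho_n^{-2})$. Apply Lemma A.2 to shifts toward $-\infty$. It shows that $x_n$ tends to $Ma<a$ if $\gamma<\gamma^*$, and to $Mb>b$ if $\gamma>\gamma^*$.

For very negative $n$, the value $\Pi_n$ is therefore a fixed endpoint, and $v_n$ is affine in $x_n$ with slope $O(\rho_n^{-2})$. By contraction, any two such solutions of $x=K*v$ agree on a left half-line. They then agree at every later step. So the output coefficient $u$ converges in probability to a constant.

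Whenever the output coefficient differs from a deterministic sequence by $o(1)$ in probability, the sampler collapses. Indeed, $|y-X|\ge\big||y|-|X|\big|$ in any coupling, while $|X|/\sqrt d\to\sqrt V$ and $\chi\to1$. Passing to subsequences, Fatou's lemma gives $\liminf\mathcal W^2\ge\inf_t\mathbb E(\sqrt V-t)^2$. ∎

#### Part 2

**Step 1: the quadrature.** Summing the updates gives
$$u_n=\sum_{m<n}w_{nm}f_m,\qquad w_{nm}=\sum_{j:\,m+j<n}\ell_{m+j}\,c_{m+j,j}.$$
Since $r_n\le1$, we have $0\le\gamma_n\le5/12$. For the multistep schemes and $m\ge1$,
$$c_{m,0}+r_{m+1}c_{m+1,1}\ge\tfrac12+\tfrac{r_m}2-\tfrac5{12}(1+r_m)>0,$$
and for $m=0$ the left side is $1-r_1^2/2$. It follows that $0\le w_{nm}\le3\ell_m$. For Euler this is immediate.

Each $Q_n(g)$ is a convex combination of integrals over $[\rho_{n+1},\rho_n]$ of polynomial interpolants $\mathcal Ig$ at the latest $k'\le k$ nodes. If $g$ is completely monotone, the remainder formula gives $\mathcal Ig\le g$ on this interval. So $Q_n(g)\le\int_{\rho_{n+1}}^{\rho_n}g$.

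For $g=\rho^{-2}$, the divided difference at nodes $t_j$ has magnitude $(\sum_jt_j^{-1})/\prod_jt_j$. Hence, for every order $k$,
$$g-\mathcal Ig\ge\rho^{-2}\prod_{j<k'}\Big(1-\frac\rho{\rho_{n-j}}\Big)\ge\rho^{-2}\Big(1-\frac\rho{\rho_n}\Big)^k.\tag{16}$$
For $\rho_{n+1}>0$, set
$$t_n=\log\frac{\rho_n}{\rho_{n+1}},\qquad\vartheta_n=\rho_{n+1}\Big(\frac1{\rho_n}+Q_n(\rho^{-2})\Big).$$
Integrating (16) gives $\vartheta_n\le1-e^{-t_n}(1-e^{-t_n})^{k+1}/(k+1)$. Also $0\le Q_n(\rho^{-2})\le c_{n,0}\ell_n\rho_n^{-2}\le2/\rho_n$, so $\vartheta_n\le3e^{-t_n}$. Together these bounds give
$$0<\vartheta_n\le\exp\big(-c\min(t_n,t_n^{k+1})\big).\tag{17}$$

We claim that if $p_i\ge0$ and $\vartheta_ip_i\le p_{i+1}\le p_i$, then
$$\rho_n\sum_{m<n}w_{nm}\,\rho_m^{-2}p_m\le p_n\qquad(n<N).\tag{18}$$
To see this, expand $\sum_mw_{nm}\rho_m^{-2}p_m-\sum_{i<n}p_iQ_i(\rho^{-2})$ in the nonnegative differences $p_{i-1}-p_i$. For Euler the expression vanishes. Otherwise the coefficient of $p_{i-1}-p_i$ is at most
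$$\ell_i\rho_{i-1}^{-2}\,(c_{i,1}+c_{i,2}+c_{i+1,2})\le\ell_i\rho_{i-1}^{-2}\big(-\tfrac{r_i}2+\tfrac{5r_i}{12}\big)\le0.$$
Finally, $p_iQ_i(\rho^{-2})\le p_{i+1}/\rho_{i+1}-p_i/\rho_i$, and the sum telescopes. This proves (18).

Taking $p_i=1$ and using the bound on $|f|$, we obtain $\rho_n|u_n|\le bn$ by induction.

**Step 2: comparison with a deterministic run.** Let $\bar u_n,\bar f_n$ be the values for $\chi=1$. Put $E_n=|u_n-\bar u_n|$ and $\varrho=d^{1/4}$. We claim that, for bounded $\xi$,
$$|f_m-\bar f_m|\le\frac{\rho_m}{\rho_m^2+a}E_m+\eta_m,\qquad\eta_m\le\min\Big(\frac{C_1\varrho}{\rho_m(\rho_m+\varrho)^2},\ \frac{CN}{\sqrt d}\Big).\tag{19}$$
Suppose first that $\rho\ge C_0\varrho$, with $C_0$ large. Between the two runs we have $|R|\le2\rho$, and $\operatorname{Var}\tau\le C\rho^{-8}$. In
$$\partial_uf=-\rho\hat\tau+d\chi\rho R^2\operatorname{Var}\tau,$$
the two terms have opposite signs, and each has magnitude at most $\rho\tau_a$. Also $|\partial_\chi f|\le Cd\rho^{-4}$. So we may take $\eta=C\varrho^2\rho^{-4}$.

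If $\rho<C_0\varrho$, then (15) and $\rho|u|\le bN$ allow $\eta=C(1+N\tau_a)\varrho^{-2}$. Since $N=o(\log^2d)$, both choices satisfy (19).

Let $S(\rho)=C_1\big(\rho^{-1}-(\rho+\varrho)^{-1}\big)$. The function $-S'=S/\rho+S/(\rho+\varrho)$ is completely monotone. By induction and (19),
$$E_n\le\sum_{m<n}w_{nm}\,(-S')(\rho_m)=\sum_{i<n}Q_i(-S')\le S(\rho_n)\qquad(n<N).$$
Consequently $F_n:=\rho_n^2|f_n-\bar f_n|\le2C_1$.

**Step 3: loss of the seed.** Set $p_n=1$ while $\rho_n\ge d^{1/8}$, and $p_n=\vartheta_{n-1}p_{n-1}$ afterwards. If $\rho_0<d^{1/8}$, set every $p_n=0$ instead. Below level $d^{1/8}$, inequality (19) gives
$$F_n\le\rho_n\sum_{m<n}w_{nm}\rho_m^{-2}F_m+CNd^{-1/4}.$$
By (18) and induction, $F_n\le2C_1p_n+(n+1)CNd^{-1/4}$.

Suppose $0<\rho_n\le d^{1/16}$ and $p_n\ne0$. The $t_i$ that enter $p_n$ sum to at least $\frac1{16}\log d$. Either those above $1$ or those at most $1$ supply half of this sum. By Hölder's inequality and (17),
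$$-\log p_n\ge c\min\big(\log d,\ (\log d)^{k+1}/N^k\big)\longrightarrow\infty.$$
Hence $F_n\to0$ uniformly on these levels.

For every $t>0$ we have $\sum_{\rho_m\ge t}\ell_m\rho_m^{-2}\le2/t$. Use this with $t=d^{1/16}$ and with $t=1$. It shows that the levels $\rho_m\ge1$ contribute $o(1)$ to each $E_n$. The remaining steps have total length less than one, and on them $|f_m-\bar f_m|\le CE_m+o(1)$. The discrete Grönwall inequality gives $E_N\to0$. The sampler collapses, as in Part 1. ∎

#### Part 3

Fix $L$, $L'$ and $\bar\rho\ge1$. Let $n_0\to\infty$ so slowly that $n_0\le N_d/4$ and $\rho_{n_0}\ge d^{1/8}$. For large $d$, the steps of Algorithm 1 are nonincreasing and number at most $N_d$.

**First stage.** By Appendix A.3, the last three values of $x_n$ converge to $p=\mathcal T_q(\xi)$.

**Second stage.** In each step, the nodes $\rho_n,\rho_{n-1},\rho_{n-2}$, divided by $\rho_{n_0}$, converge to distinct positive limits. The coefficients in (4) are affine functions of $\gamma_n\rho_{n+1}/\rho_{n_0}$, with convergent slopes and intercepts. Equation (6) says that they sum to one. The slope of that sum has a positive limit, by strict convexity of $\rho^{-2}$. So all the coefficients stay bounded.

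These nodes satisfy $1\ll\rho_n\ll d^{1/4}$, so (15) gives $v_n=\Pi(x_n)+o(1)$. By induction over the $L$ steps, $x_n\to p$ throughout the stage. At level $\bar\rho$ we therefore have $u\to p/(2\bar\rho)$.

**Third stage.** The first step ratio tends to zero. As $d\to\infty$, this stage therefore becomes AB2 with an Euler start for $du/d\rho=-f_\infty(u,\rho)$. The field is locally Lipschitz, and globally Lipschitz in $u$. For such fields AB2 converges as $L'\to\infty$, uniformly over bounded initial values [17].

One exact solution is $u=\sqrt{\rho^2+p}-\rho$, which ends at $\sqrt p$. Its value at $\bar\rho$ differs from $p/(2\bar\rho)$ by $O(\bar\rho^{-3})$. The flow enlarges differences by at most
$$\exp\int_0^{\bar\rho}\rho\,\tau_a\,d\rho=\sqrt{1+\bar\rho^2/a}.$$
So the limiting output coefficient is $\sqrt p+O(\bar\rho^{-2})+o(1)$ as $L'\to\infty$.

For fixed $L,L',\bar\rho$, the output coefficient is bounded uniformly in $z$ and $d$, so second moments converge as well. Both the output and $X$ are rotation invariant. Their $W_2$ distance therefore equals that between their norms. With $V_q\sim\nu_q$, we conclude that
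$$\limsup_{L'\to\infty}\ \limsup_{d\to\infty}\ \mathcal W\le W_2\big(\sqrt{V_q},\sqrt V\big)+C\bar\rho^{-2}.$$
By Theorem 3.2, the right side tends to zero as $L,\bar\rho\to\infty$. A diagonal choice of the parameters completes the proof. ∎

### A.5 Limitations

The results assume exact scores and are asymptotic in $d$. The bias accumulates over only $O(\log d)$ noise scales, so the transition will be gradual at practical dimensions. We give no explicit dependence of the NFE count on the accuracy in Theorem 3.3(3), and we do not prove that the exponent in Theorem 3.3(2) is sharp.

The lower bound concerns the $\rho$ coordinate and grids with nonincreasing steps. It does not cover other samplers that reproduce the trajectory $\rho+x/(2\rho)$ exactly, such as AB2 in the coordinate $1/\rho$. Finally, for non-Gaussian components, Theorem 3.2 controls the contrast only. We expect that preserving a random higher moment requires exactness on a further power of $1/\rho$, which a single weight cannot supply.
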